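# The Price of Many Constraints in Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy is usually deployed only after it clears a long list of guardrails. This leads to constrained best arm identification with $K$ arms, each a joint distribution of one reward and $d$ costs. As the error probability $\delta$ vanishes, the sample complexity is described by a characteristic time $T^*$. We ask how large it can be at a given $\delta$, over all bandits with $T^*\le T$. For Gaussian arms with well-conditioned covariance and $K\le e^{\sqrt d}/\delta$, the answer is of exact order
$$T\Big(\ln\tfrac1\delta+\frac{d}{\ln^3\big(e+d/\ln\frac1\delta\big)}\Big).$$
Likelihood ratio stopping needs order $Td$ samples whatever its threshold, so it is suboptimal by a factor $\ln^3 d$. We then show that dependence between the costs can remove almost all of this saving. There is a known covariance under which every algorithm needs order $Td/(\ln\ln d)^{10}$ samples, while order $T(d+\ln\frac K\delta)$ always suffices. We extend the results to unknown covariance and to bounded distributions. They also determine the minimax rate for testing whether a Gaussian mean lies in an orthant.

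## 1 Introduction

An online experiment rarely has a single constraint. A promotion must respect its budget in every market, and a product change must not harm any of a large number of monitored metrics. These quantities are measured on the same customers, so they are dependent. The experimenter wants the most rewarding policy that satisfies all constraints, and wants to know how long the search will take.

Lardy, Katsimerou and Koolen [2025] solve the problem with one cost in the limit $\delta\to0$. They treat Gaussian arms with fixed covariance, Gaussian arms with unknown covariance, and bounded arms. In each model Track-and-Stop with a generalized likelihood ratio (GLR) stopping rule needs $(1+o(1))T^*\ln\frac1\delta$ samples, and dependence acts through $T^*$. They ask what happens with multiple constraints.

We address the statistical side of that question. With many constraints, an arm can be clearly infeasible even though no single violation is visible. The characteristic time charges only for testing the best combination of constraints. A learner must either find that combination or prove infeasibility without it. We show that the second option is strictly cheaper for weakly dependent costs, and hardly cheaper under general dependence.

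Several lines of work are related. The asymptotic theory is due to Garivier and Kaufmann [2016], and Degenne and Serré [2026] give a very general version. Simchowitz et al. [2017] showed that it can mislead at moderate confidence. For unconstrained Gaussian arms that regime was recently settled [Aronow et al., 2026, Yao et al., 2026]. Katz-Samuels and Scott [2019] handle multidimensional constraints with confidence regions, and Safely Optimal [2026] uses a GLR threshold that is linear in the number of constraints.

Closest to our results is the literature on testing convex hypotheses. Following Juditsky and Nemirovski [2002], Blanchard et al. [2018] showed that the squared separation needed to test an orthant in standard Gaussian noise lies between orders $d/\ln^3d$ and $d$. Polynomial approximation for non-smooth Gaussian functionals goes back to Lepski et al. [1999] and Cai and Low [2011]. Carpentier et al. [2021] used Chebyshev polynomials to estimate the smallest of many Gaussian means at scale $(\ln d)^{-3/2}$, and our test builds on their device. We know of no earlier sharp rate for the orthant, and of no lower bound showing that dependence makes this test harder.

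### 1.1 Contributions

Write $L=\ln\frac1\delta$ and
$$\Phi(d,L):=L+\frac{d}{\ln^3(e+d/L)} .$$
The table shows our bounds on the worst-case sample complexity divided by $T$, up to constant factors.

| Model | Lower bound | Upper bound |
|---|---|---|
| Gaussian, well-conditioned fixed covariance | $\Phi(d,L)$ | $\Phi(d,L+\ln K)$ |
| Gaussian, worst fixed covariance | $L+d/(\ln\ln d)^{10}$ | $L+\ln K+d$ |
| Gaussian, unknown covariance | $L+d/(\ln\ln d)^{10}$ | $L+\ln K+d$ |
| Bounded, one arm, $T$ large given $d$ | $L+d/(\ln\ln d)^{10}$ | $L+d$ |
| Bounded, one arm, $d\ge T^3$ | $L+T\ln d$ | $L+T\ln d$ |

The first row closes the gap left by Blanchard et al. [2018], at every confidence level. It shows that $T^*\ln\frac1\delta$ is a reliable guide only once $\ln\frac1\delta$ is of order $d$.

The second row needs a new kind of construction. We show that a covariance matrix can encode any linear program with $d$ inequalities, including its auxiliary variables. We then compose error-correcting codes recursively to obtain a program of linear size that is almost as hard to test as its input is to estimate.

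## 2 Sample complexity lower bounds

Until Section 4.1, arm $k\in[K]$ is $\mathcal N(\mu_k,\Sigma)$ on $\mathbb R^{d+1}$ with known $\Sigma\succ0$. Coordinate $0$ is the reward and coordinates $1,\dots,d$ are the costs. After shifting and scaling, all thresholds are zero and $\Sigma$ has unit diagonal. We write $\Gamma$ for the cost block of $\Sigma$, and call $\Sigma$ *$\kappa$-conditioned* if its eigenvalues lie in $[1/\kappa,\kappa]$.

An arm is feasible if all its mean costs are at most zero. The answer $i^*(\boldsymbol\mu)$ is the feasible arm of highest mean reward, assumed unique, or `None` if no arm is feasible. An algorithm with stopping time $\tau$ is *$\delta$-correct* if, on every bandit, it stops with a wrong answer with probability at most $\delta$.

**Theorem 2.1** (Garivier and Kaufmann [2016]). *Every $\delta$-correct algorithm satisfies $\mathbb E_{\boldsymbol\mu}[\tau]\ge T^*(\boldsymbol\mu)\,\mathrm{KL}(\delta\|1-\delta)$, where*
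$$T^*(\boldsymbol\mu)^{-1}=\max_{w\in\triangle_K}\ \inf_{\boldsymbol\lambda:\,i^*(\boldsymbol\lambda)\ne i^*(\boldsymbol\mu)}\ \sum_k \frac{w_k}{2}\|\mu_k-\lambda_k\|^2_{\Sigma^{-1}} .$$

Our object of study is
$$N^*_\Sigma(T,\delta):=\inf_{\delta\text{-correct algorithms}}\ \ \sup_{\boldsymbol\mu:\,T^*(\boldsymbol\mu)\le T}\mathbb E_{\boldsymbol\mu}[\tau].$$
Throughout, $\delta\le0.01$ and $T\ge K$. The letters $c,C$ denote positive universal constants that may change between appearances.

For $x\in[-\infty,\infty)$, the cost of making an arm feasible with reward at least $x$ is
$$D(\mu,x):=\min\big\{\|\mu-\lambda\|^2_{\Sigma^{-1}}:\lambda_0\ge x,\ \lambda_1,\dots,\lambda_d\le0\big\}.$$
For an arm with cost means $\theta\in\mathbb R^d$ we have $D(\mu,-\infty)=\Delta_\Gamma(\theta):=\min_{\lambda\le0}\|\theta-\lambda\|^2_{\Gamma^{-1}}$. If no arm is feasible, balancing the weights gives
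$$T^*(\boldsymbol\mu)=\sum_k 2/D(\mu_k,-\infty).\tag{1}$$

Theorem 2.1 compares a bandit with one alternative at a time. To see the effect of $d$, we compare mixtures.

**Proposition 2.1.** *Let $\Pi_0,\Pi_1$ be finitely supported laws on $\mathbb R^d$ with $\Pi_0(\theta\le0)=1$ and $\Pi_1(\Delta_\Gamma(\theta)\ge\Delta)\ge\frac12$. Put $P_b=\Pi_b*\mathcal N(0,\Gamma)$. If $\mathrm{KL}(P_1\|P_0)\le L/10$ or $\mathrm{TV}(P_1,P_0)\le1/3$, then $N^*_\Sigma(T,\delta)\ge T\Delta/16$.*

Moment matching, as in Blanchard et al. [2018], then gives the following bound. We include a proof because we need its dependence on $\delta$.

**Theorem 2.2.** *If $\Sigma$ is $\kappa$-conditioned, then $N^*_\Sigma(T,\delta)\ge c\,\kappa^{-2}\,T\,\Phi(d,L)$.*

The standard stopping rule does not reach this bound, and no calibration can repair it.

**Proposition 2.2.** *Let $K=1$, $\Sigma=I$, $d\ge C$ and $T\le e^{d/40}$. If GLR stopping with deterministic thresholds $\beta(\delta,n)$ is $\delta$-correct, then $\mathbb E[\tau]\ge Td/40$ on some bandit with $T^*=T$.*

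## 3 Minimax Optimal Algorithm

The algorithm accesses the arm model through one statistic, an upper confidence bound on the reward that may also declare an arm infeasible.

**Interface 3.1.** For every $n$ and $\alpha\le0.01$ we need a statistic $U\in[-\infty,\infty)$ of $n$ samples from an arm with mean $\mu$, and a number $F(\alpha)$, such that:

1. if the arm is feasible, then $\mathbb P(U<\mu_0)\le\alpha$;
2. for each $x\in[-\infty,\infty)$ with $nD(\mu,x)\ge F(\alpha)$, we have $\mathbb P(U>x)\le\alpha$.

A confidence ellipsoid implements the interface with $F$ linear in $d$. To do better we need a test that detects infeasibility without locating it.

**Theorem 3.1.** *Let $Y\sim\mathcal N(\theta,\Gamma)$ in $\mathbb R^d$, where $\Gamma$ has unit diagonal and $\Gamma\preceq\kappa I$. There is a test, depending only on $(d,\kappa,\delta)$, that rejects with probability at most $\delta$ if $\theta\le0$, and with probability at least $1-\delta$ if*
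$$\|\theta_+\|^2\ge C\kappa\,\Phi(d,L).$$
*For $\Gamma=I$, no test achieves these error probabilities under the condition $\|\theta_+\|^2\ge c\,\Phi(d,L)$.*

The test adds up unbiased estimates of $m(\theta_j)$, where $m$ is a Chebyshev polynomial of degree $M\asymp\ln(d/L)$ composed with a sigmoid. This function is bounded by one on the negative half-line, and it starts to grow at distance $M^{-3/2}$ from it. Carpentier et al. [2021] compose the polynomial with an exponential. We use a bounded, band-limited sigmoid, which makes the statistic Lipschitz. That is what gives the right dependence on $\delta$ and permits correlated noise.

**Proposition 3.1.** *Interface 3.1 can be implemented with $F(\alpha)=C\,\Psi(\ln\frac1\alpha)$, where*

- *$\Psi(\ell)=d+\ell$ for arbitrary $\Sigma$;*
- *$\Psi(\ell)=\kappa^2\Phi(d,\ell)$ for $\kappa$-conditioned $\Sigma$.*

**One attempt.** An attempt takes a guess $T\ge K$ and an error level $\eta\le0.01$. Set
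$$J=\lceil\log_2K\rceil,\quad \alpha=\frac{\eta}{4K(J+1)},\quad F=\max\Big\{F(\alpha),\,32\ln\frac{2(d+1)}\alpha\Big\},\quad n_0=\Big\lceil\frac{TF}K\Big\rceil,\quad \varepsilon=\frac1{4\sqrt T}.$$
Call an arm *full* when it has $2^Jn_0$ samples. Let $U_k$ and $\hat\mu_k$ be the statistic and the empirical mean of the current sample of arm $k$.

1. Pull every arm $n_0$ times.
2. If all $U_k=-\infty$, return `None`. If a full arm $i$ has $\hat\mu_{i,j}\le-\varepsilon$ for all $j\ge1$ and $\hat\mu_{i,0}-\varepsilon>\max_{k\ne i}U_k$, return $i$.
3. Otherwise double the sample of the non-full arm with the largest $U_k$ and go to step 2. Give up if all arms are full, or if the total number of pulls would exceed $8TF$.

**The algorithm.** Run attempts $s=1,2,\dots$ on fresh samples, with $\eta_s=\delta/(2s^2)$, until one returns an answer. Use the guess $T_s=T$ if a target $T$ is given, and $T_s=2^sK$ otherwise.

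**Theorem 3.2.** *Both versions are $\delta$-correct. With $\Psi$ as in Proposition 3.1, the first shows that $N^*_\Sigma(T,\delta)\le C\,T\,\Psi(\ln\frac K\delta)$. The second satisfies, on every bandit,*
$$\mathbb E[\tau]\le C\,(T^*+K)\,\Psi\Big(\ln\frac K\delta+\ln\ln(e+T^*)\Big).$$
*In particular, if $\Sigma$ is $\kappa$-conditioned and $K\le e^{\sqrt d}/\delta$, then $N^*_\Sigma(T,\delta)\asymp T\,\Phi(d,L)$, with constants depending only on $\kappa$.*

## 4 The Impact of Dependence beyond the Characteristic Time

The characteristic time already measures all distances in the geometry of $\Sigma$. One might therefore expect the saving of $\ln^3d$ to survive for every covariance. It does not.

**Theorem 4.1.** *For every $d\ge16$ there is a covariance $\Sigma\succ0$ such that, for all $K$, $T$ and $\delta$,*
$$N^*_\Sigma(T,\delta)\ge c\,T\Big(L+\frac d{(\ln\ln d)^{10}}\Big).$$

The proof has two parts. Call a set $P\subseteq\mathbb R^k$ *$\rho$-hard* if there are finitely supported laws $A_0,A_1$ such that $A_0$ is supported in $P$, every atom of $A_1$ is at Euclidean distance at least $\rho$ from $P$, and
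$$\mathrm{TV}\big(A_0*\mathcal N(0,I),\,A_1*\mathcal N(0,I)\big)\le\tfrac14.$$
Say that $P$ has *size* at most $d$ if $P=\{\theta:\exists u,\ G\theta+Hu\le b\}$ for a system of $d$ inequalities. This is an extended formulation in the sense of Yannakakis [1991].

**Proposition 4.1.** *Suppose that a $\rho$-hard set of size at most $d$ exists. Then there are a $d\times d$ correlation matrix $\Gamma\succ0$ and priors as in Proposition 2.1 with $\Delta=\rho^2/2$ and $\mathrm{TV}(P_1,P_0)\le0.3$.*

Each inequality becomes a cost. Dependence serves to hide the auxiliary variables $u$, by placing very large noise along the columns of $H$.

**Proposition 4.2.** *For every $d\ge16$ there is a $\rho$-hard set of size at most $d$ with $\rho^2\ge c\,d/(\ln\ln d)^{10}$.*

Two cosets of a good linear code are nearly indistinguishable through noise, as in the coset coding of Wyner [1975]. The convex hull of one coset is also far from the other. However, the obvious description of that hull has exponential size. We therefore apply a short code to long blocks, so that its size is amortized, and iterate in the manner of concatenated codes [Forney, 1966]. Up to a constant, each round squares the logarithm of the inverse total variation distance. It loses only a constant factor in separation, and about $\ln\ln\ln d$ rounds suffice.

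### 4.1 The other two models

In the remaining models, $T^*$ is defined as in Theorem 2.1, with the Kullback–Leibler divergence between arms and with alternatives ranging over the model. Let $N^*_G$ be the minimax sample complexity for Gaussian arms with unknown, arm-dependent covariances $\Sigma_k\succ0$.

**Theorem 4.2.** *For $d\ge16$ and $T\ge2K$,*
$$c\,T\Big(L+\frac d{(\ln\ln d)^{10}}\Big)\le N^*_G(T,\delta)\le C\,T\,(L+\ln K+d).$$

Let $N^*_B$ be the minimax sample complexity for one arm with an arbitrary distribution on $[0,1]^{d+1}$ and all thresholds equal to $\frac12$. Here the growth in $d$ saturates.

**Theorem 4.3.** *For $T\ge C$ the following hold.*

1. *$N^*_B(T,\delta)\le C\,T\,(L+\min\{d,\ T\ln2d\})$.*
2. *If $d\ge T^3$, then $N^*_B(T,\delta)\ge c\,T\,(L+T\ln d)$.*
3. *If $d\ge16$ and $T$ is large enough given $d$, then $N^*_B(T,\delta)\ge c\,T\,(L+d/(\ln\ln d)^{10})$.*

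So for bounded costs at fixed confidence, the sample complexity can be quadratic in the characteristic time, but no worse apart from the factor $\ln d$.

## 5 Discussion

With many constraints, the sample complexity has a term that the characteristic time does not show. For well-conditioned Gaussian arms we found its exact order, and attaining it requires a stopping rule other than the GLR. For general dependence we showed that estimating the whole mean vector is optimal up to a power of $\ln\ln d$. Our constants are large, especially in Theorem 4.1, so these are statements about orders of growth.

**Is the worst covariance exactly as hard as estimation?** We leave a factor $(\ln\ln d)^{10}$ open. Without the restriction on size there is no gap: one application of Lemma C.1 with $N=1$ to the gadget $f(\theta)=\theta$, $g=\epsilon=2^{-7}$, gives a $c\sqrt k$-hard convex set in $\mathbb R^k$ for all large $k$ divisible by four. The question is whether size $O(k)$ permits the same.

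**What about very many arms?** Our Gaussian upper bounds contain a term $\ln K$ that the lower bounds do not. For bounded distributions we prove the upper bound only for one arm.

## A Proofs for Section 2

### A.1 Proof of Proposition 2.1

Put $n=T\Delta/4$, and let $\sigma$ be the vector of reward–cost covariances. To each $\theta$ we attach a bandit. Arm 1 has cost means $\theta/\sqrt n$ and reward mean $\sigma^\top\Gamma^{-1}\theta/\sqrt n$. The other arms do not depend on $\theta$, and are so infeasible that they contribute at most $T/2$ to (1).

If $\theta\le0$, the answer is arm 1. If $\Delta_\Gamma(\theta)\ge\Delta$, the answer is `None` and $T^*\le2n/\Delta+T/2=T$.

Suppose a $\delta$-correct algorithm has $\mathbb E[\tau]\le n/4$ whenever $T^*\le T$. Let $E$ be the event that it returns `None` within $n$ rounds. Averaged over $\Pi_0$, this event has probability at most $\delta$. Averaged over $\Pi_1$, Markov's inequality gives it probability at least $\frac12(1-\frac14-\delta)\ge0.37$.

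The first $\lfloor n\rfloor$ samples of arm 1 can be generated from one observation $Y\sim\mathcal N(\theta,\Gamma)$ without knowing $\theta$. For the costs, take the unit increments of a Brownian bridge with covariance $\Gamma$ that runs from $0$ to $\sqrt n\,Y$ in time $n$. By our choice of reward mean, the law of the reward given the costs is free of $\theta$. Data processing now gives
$$\mathrm{TV}(P_1,P_0)\ge0.36,\qquad \mathrm{KL}(P_1\|P_0)\ge0.37L-\ln2>L/10 .$$
This contradicts the hypothesis. ∎

### A.2 Proof of Theorem 2.2

Theorem 2.1, applied to a bandit with answer `None` and $T^*=T$, gives for every $\Sigma$
$$N^*_\Sigma(T,\delta)\ge TL/2.\tag{2}$$

For the other term, set
$$M=\lceil\log_3(3+30d/L)\rceil,\qquad a=\frac{\sqrt M}3,\qquad x_*=\frac a{4M^2}=\frac1{12M^{3/2}}.$$
Let $x_j=\frac a2(\cos\frac{j\pi}M-1)\in[-a,0]$ for $j=0,\dots,M$. Let $l_j$ be the Lagrange weights, so that $p(x_*)=\sum_jl_jp(x_j)$ for all polynomials $p$ of degree at most $M$. They sum to one, $l_j$ has sign $(-1)^j$, and $l_0\ge1$.

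Let $\mathsf T_M$ be the Chebyshev polynomial. Taking $p(x)=\mathsf T_M(1+2x/a)$ gives
$$\sum_j|l_j|=\mathsf T_M\Big(1+\frac1{2M^2}\Big)\le\mathsf T_M\Big(\cosh\frac1M\Big)=\cosh1<2.$$
Hence $W:=\sum_j(l_j)_+=1+\sum_j(-l_j)_+\le\frac32$. Define the probability measures
$$\pi_0=\frac1W\sum_j(l_j)_+\delta_{x_j},\qquad\pi_1=\frac1W\Big(\delta_{x_*}+\sum_j(-l_j)_+\delta_{x_j}\Big).$$
They share their first $M$ moments, and both $\pi_0(\{0\})$ and $\pi_1(\{x_*\})$ are at least $\frac23$.

Let $\varphi$ be the standard normal density and $p_b=\pi_b*\varphi$, so that $p_0\ge\frac23\varphi$. The Hermite expansion and $r!\ge(r/e)^r$ give
$$\mathrm{KL}(p_1\|p_0)\le\frac32\int\frac{(p_1-p_0)^2}\varphi=\frac32\sum_{r>M}\frac{\big(\int x^r\,d(\pi_1-\pi_0)\big)^2}{r!}\le6\sum_{r>M}\frac{a^{2r}}{r!}\le6\sum_{r>M}3^{-r}=3^{1-M}.$$
The $d$-fold products therefore have divergence at most $d\,3^{1-M}\le L/10$. Under $\pi_1^{\otimes d}$, Markov's inequality shows that at least $d/3$ coordinates equal $x_*$ with probability at least $\frac12$. In that case $\|\theta_+\|^2\ge d/(432M^3)$.

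Let $\Pi_b$ be $\pi_b^{\otimes d}$ scaled by $\kappa^{-1/2}$. Since $\Gamma\succeq I/\kappa$, adding independent noise shows that $\mathrm{KL}(P_1\|P_0)\le L/10$. Since $\Gamma\preceq\kappa I$, we have $\Delta_\Gamma(\theta)\ge\|\theta_+\|^2/\kappa$. So Proposition 2.1 applies with $\Delta=d/(432\kappa^2M^3)$. Finally $M\le C\ln(e+d/L)$. ∎

### A.3 Proof of Proposition 2.2

Let $Y_n$ be $\sqrt n$ times the vector of empirical cost means. The GLR statistic is $\Lambda_n=\frac12\|(Y_n)_+\|^2$ if some coordinate is positive, and $\Lambda_n=\frac12\min_jY_{n,j}^2$ otherwise.

Consider first cost mean zero. The rule returns `None` with probability at most $\delta$. It also returns the arm with probability at most $\delta$, because the probability of doing so by time $n$ is continuous in the mean and is at most $\delta$ at infeasible means. Thus $\mathbb P(\Lambda_n\ge\beta(\delta,n))\le2\delta$ for every $n$. The variable $\frac12\|(Y_n)_+\|^2$ has mean $d/4$ and variance $O(d)$. For large $d$ this forces $\beta(\delta,n)>d/5$ for every $n$.

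Now take cost means $(\sqrt{2/T},-B,\dots,-B)$, so that $T^*=T$. For large $B$, coordinates $2,\dots,d$ of $Y_n$ stay negative for all $n\le Td/20$ with probability at least $\frac34$. On that event, writing $Y_{n,1}=\sqrt{2n/T}+Z_n$, we have
$$\Lambda_n\le\tfrac12Y_{n,1}^2\le2n/T+Z_n^2\le d/10+Z_n^2.$$
Some $Z_n^2$ in this range exceeds $d/10$ with probability at most $(Td/10)e^{-d/20}\le\frac14$. Hence $\tau>Td/20$ with probability at least $\frac12$. ∎

## B Proofs for Section 3

The function $\Phi(d,\cdot)$ is increasing. For $a\ge1$ we have $\ln(e+u)\le(1+\ln a)\ln(e+u/a)$ and $(1+\ln a)^3\le4a$. Therefore
$$\Phi(d,a\ell)\le4a\,\Phi(d,\ell).\tag{3}$$

### B.1 Proof of Theorem 3.1

Put $r=\sqrt{2\kappa\ln(2/\delta)}$. By Gaussian concentration [Boucheron et al., 2013, Theorem 5.6], a $B$-Lipschitz function of $Y$ exceeds its mean by more than $Br$ with probability at most $\delta/2$. The same holds for the lower tail.

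Let $M=\lfloor\frac18\ln(d/r^2)\rfloor$. If $M<2$, then $d\le e^{16}r^2$, and we reject when $\|Y_+\|>\sqrt d+r$. Under the null, $\mathbb E\|Y_+\|\le\sqrt d$. In general, $\mathbb E\|Y_+\|\ge\|\theta_+\|$ by Jensen's inequality. So $\|\theta_+\|>\sqrt d+2r$ suffices for power. From now on $M\ge2$.

**The function to estimate.** Define the entire function
$$s(z)=\frac2\pi\int_0^z\frac{1-\cos t}{t^2}\,dt,\qquad\text{so that}\qquad s'(z)=\frac1\pi\int_{-1}^1(1-|\xi|)e^{i\xi z}\,d\xi.$$
On the real line, $s$ is odd and increases from $-1$ to $1$. Since $s'\ge\frac2\pi(1-\cos1)>\frac14$ on $[0,1]$, we have $s(x)\ge\frac14\min\{x,1\}$ for $x\ge0$. Integrating $|s'(x+iy)|\le e^{|y|}$ vertically gives $|s(x+iy)|\le e^{|y|}$.

Let
$$m(z)=\mathsf T_M\big(1+s(z/\sqrt M)\big).$$
For real $x\le0$ the argument lies in $[0,1]$, so $|m(x)|\le1$. The polynomial $u\mapsto\mathsf T_M(1+u)$ has nonnegative coefficients, and the coefficient of $u^2$ is $M^2(M^2-1)/6\ge M^4/8$. Hence for all real $x$,
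$$m(x)\ge-1+\frac{M^3}{128}\min\{x_+^2,M\}.\tag{4}$$

**Its unbiased estimate.** The Chebyshev recurrence gives $|\mathsf T_M(w)|\le(1+2|w|)^M$, so $|m(x+iy)|\le5^Me^{\sqrt M|y|}$. Let $Z,Z'$ be independent standard normals and set
$$h(x)=\mathbb E\,m(x+iZ').$$
This is real for real $x$. The law of $Z+iZ'$ is rotation invariant, so the mean value property gives $\mathbb E\,h(x+Z)=m(x)$. Cauchy's estimate on discs of radius $M^{-1/2}$ gives
$$|h'(x)|\le e\sqrt M\,5^M\,\mathbb E\,e^{\sqrt M|Z'|}\le2e\sqrt M\,5^Me^{M/2}\le e^{4M}.$$

**The test.** Define
$$S=\sum_{j=1}^dh(Y_j),\qquad V=\big\|(Y-\tfrac12\sqrt M\,\mathbf 1)_+\big\|,\qquad v=\sqrt d\,e^{-M/16}.$$
Reject if $S>2d$ or $V>v+r$. The statistic $V$ is $1$-Lipschitz. The statistic $S$ is $\sqrt d\,e^{4M}$-Lipschitz, and $\sqrt d\,e^{4M}r\le d$ by the choice of $M$.

If $\theta\le0$, then $\mathbb ES\le d$. Also $\mathbb EV\le v$, because $\mathbb E(Z-t)_+^2\le e^{-t^2/2}$ for $t\ge0$. So the test rejects with probability at most $\delta$.

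The test rejects with probability at least $1-\delta$ in each of two cases.

- If $\sum_j\min\{(\theta_j)_+^2,M\}>512d/M^3$, then $\mathbb ES>3d$ by (4).
- If $\|(\theta-\frac12\sqrt M\,\mathbf 1)_+\|>v+2r$, then $\mathbb EV>v+2r$ by Jensen's inequality.

Since $x_+^2\le\min\{x_+^2,M\}+4(x-\frac12\sqrt M)_+^2$, one of them applies as soon as
$$\|\theta_+\|^2>\frac{512d}{M^3}+4(v+2r)^2.$$
We have $v^2\le Cd/M^3$ and $M\ge c\ln(e+d/r^2)$. So the right side is at most $C\Phi(d,r^2)$, which is at most $C\kappa\Phi(d,L)$ by (3).

**Optimality.** Let $\Gamma=I$. A test with both errors at most $\delta$ at squared separation $\Delta$ yields an event $E$ as in Appendix A.1, and so forces $\mathrm{KL}(P_1\|P_0)>L/10$ for all priors as in Proposition 2.1. The priors of Appendix A.2 exclude $\Delta\le cd/\ln^3(e+d/L)$. Point masses at $0$ and $\sqrt{L/5}\,e_1$ exclude $\Delta\le L/5$. ∎

### B.2 Proof of Proposition 3.1

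For arbitrary $\Sigma$, let $R=(\sqrt{d+1}+\sqrt{2\ln(1/\alpha)})^2$. The ellipsoid $\{\lambda:n\|\lambda-\hat\mu\|^2_{\Sigma^{-1}}\le R\}$ contains $\mu$ with probability at least $1-\alpha$. Let $U$ be the largest reward of a feasible point in the ellipsoid, or $-\infty$ if there is none. Property 1 follows. If $nD(\mu,x)\ge5R$ and the ellipsoid contains $\mu$, then by the triangle inequality it contains no feasible point with reward at least $x$. This is property 2.

For $\kappa$-conditioned $\Sigma$, apply Theorem 3.1 at level $\alpha/2$ to $\sqrt n$ times the empirical cost means. Set $U=-\infty$ if the test rejects, and $U=\hat\mu_0+\sqrt{2\ln(2/\alpha)/n}$ otherwise. Property 1 is a union bound.

For property 2, let $\theta$ be the cost means. Then $D(\mu,x)\le\kappa\big((x-\mu_0)_+^2+\|\theta_+\|^2\big)$. So if $nD(\mu,x)\ge F(\alpha)$, one of $n\|\theta_+\|^2$ and $n(x-\mu_0)_+^2$ is at least $F(\alpha)/(2\kappa)$. For large $C$, the first case meets the condition of Theorem 3.1. In the second case $n(x-\mu_0)_+^2\ge8\ln(2/\alpha)$. Either way $U\le x$ with probability at least $1-\alpha$. ∎

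### B.3 Proof of Theorem 3.2

Fix an attempt, and regard the samples of each arm as drawn in advance. Each $U_k$ is evaluated at no more than $J+1$ deterministic sample sizes. Note that $Kn_0\le2TF$ and $TF\le2^Jn_0\le4TF$.

**Correctness.** Let $\mathcal E$ be the event that $U_k\ge\mu_{k,0}$ for all feasible arms at all these sizes, and that every coordinate of every full empirical mean is within $\varepsilon$ of the truth. One coordinate fails with probability at most $2e^{-F/32}\le\alpha/(d+1)$. So $\mathbb P(\mathcal E^c)\le K(J+2)\alpha\le\eta/2$.

On $\mathcal E$, the attempt returns `None` only if no arm is feasible. If it returns $i$, then $i$ is feasible, and every other feasible arm has $\mu_{k,0}\le U_k<\mu_{i,0}$. Since $\sum_s\eta_s\le\delta$, the algorithm is $\delta$-correct.

**An attempt with $T\ge T^*$ succeeds.** Let $w$ be optimal in Theorem 2.1 and put $t_k=Tw_k$. Then $\sum_kt_k\|\mu_k-\lambda_k\|^2_{\Sigma^{-1}}\ge2$ for every $\boldsymbol\lambda$ in the closure of the set of alternatives. We claim that
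$$t_kD(\mu_k,x^*)\ge1\quad\text{for all arms }k\ne i^*,\tag{5}$$
where $x^*=-\infty$ if $i^*=$ `None`, and $x^*=\mu_{i,0}-4\varepsilon$ if $i^*=i$ is an arm.

In the first case, move arm $k$ to the feasible set. In the second case, lower the reward of arm $i$ to $x^*$, which contributes $t_i/T\le1$, and make arm $k$ feasible with reward at least $x^*$. Both moves reach the closure of the alternatives, which proves (5). In the second case we may instead move cost $j$ of arm $i$ to zero. This gives $t_i\mu_{i,j}^2\ge2$, and hence $\mu_{i,j}\le-2\varepsilon$ for all $j\ge1$.

By (5) and property 2, the following holds with probability at least $1-\eta$. The event $\mathcal E$ occurs, and every arm $k\ne i^*$ has $U_k\le x^*$ whenever it has at least $t_kF$ samples, and in particular when it is full. Work on this event. Whenever step 3 is reached, some non-full arm has $U_k>x^*$:

- If $i^*=$ `None`, some $U_k$ exceeds $-\infty=x^*$, and that arm is not full.
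- If $i^*=i$ is not full, then $U_i\ge\mu_{i,0}>x^*$.
- If $i^*=i$ is full, it passes the cost check and $\hat\mu_{i,0}-\varepsilon>x^*$. As it was not returned, some $k\ne i$ has $U_k>x^*$, and that arm is not full.

So an arm $k\ne i^*$ is doubled only when it has fewer than $t_kF$ samples. The total number of pulls requested is then at most $Kn_0+2F\sum_kt_k+2^Jn_0\le8TF$. The attempt does not give up.

**Summing over attempts.** For both choices of $\Psi$ we have $\ln(d+1)\le C\Psi(1)$ and $\Psi(a\ell)\le4a\Psi(\ell)$ for $a\geq 1$. So attempt $s$ uses at most $CT_s\Psi(\ln\frac{Ks}\delta)$ pulls.

Let $s_0$ be the first attempt with $T_s\ge T^*$, and put $B=T_{s_0}\Psi(\ln\frac{Ks_0}\delta)$. The earlier attempts cost at most $CB$ in total. Attempt $s_0+j$ is reached with probability at most $100^{-j}$ and costs at most $C2^j(1+j)B$. Hence $\mathbb E[\tau]\le CB$.

In the first version $s_0=1$ whenever $T^*\le T$. In the second, $T_{s_0}\le2(T^*+K)$ and $s_0\le C\ln(e+T^*)$. This gives both bounds.

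Finally, if $K\le e^{\sqrt d}/\delta$, then $\ln\frac K\delta\le\max\{4L,2\sqrt d\}$. We have $\Phi(d,4L)\le16\Phi(d,L)$ and $\Phi(d,2\sqrt d)\le Cd/\ln^3(e+d)\le C\Phi(d,L)$. So the upper bound matches Theorem 2.2. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 4.1

Write $P=\{\theta:\exists u,\ G\theta+Hu\le b\}$ with exactly $d$ rows, adding rows $0\le0$ if necessary. For each atom $\theta$ of $A_0$ fix a witness $u(\theta)$. Let $\Pi_0$ be the law of $G\theta+Hu(\theta)-b$ under $A_0$, which is supported in the negative orthant. Let $\Pi_1$ be the law of $G\theta-b$ under $A_1$. Put
$$\Gamma=GG^\top+R^2HH^\top+\zeta^2I,$$
with $R,\zeta>0$ to be chosen.

An observation from $P_0$ has the form
$$G(\theta+Z_1)+H(u(\theta)+RZ_2)+\zeta Z_3-b$$
with independent standard Gaussian vectors $Z_1,Z_2,Z_3$. Replacing $u(\theta)$ by zero changes its law by at most $\max_\theta\|u(\theta)\|/R$ in total variation. Choose $R$ so that this is at most $0.05$. After the replacement, the observations under the two priors are the same randomized function of $\theta+Z_1$. Hence $\mathrm{TV}(P_1,P_0)\le0.3$ for every $\zeta$.

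If $W$ has full row rank, then $\|y\|^2_{(WW^\top)^{-1}}=\min\{\|z\|^2:Wz=y\}$. Therefore
$$\Delta_\Gamma(G\theta-b)=\min\big\{\|z_1\|^2+\|z_2\|^2+\|z_3\|^2:\ G(\theta+z_1)+RHz_2+\zeta z_3\le b\big\}.$$
Let $\theta$ be an atom of $A_1$, and suppose this minimum stayed below $\rho^2/2$ along a sequence $\zeta\to0$. A limit point of the minimizers would satisfy $\theta+z_1\in P$ and $\|z_1\|<\rho$, which is impossible. There are finitely many atoms, so for small $\zeta$ the minimum is at least $\rho^2/2$ for all of them.

Finally, rescale the coordinates so that $\Gamma$ has unit diagonal. This preserves the orthant, the distances $\Delta_\Gamma$ and total variation. ∎

### C.2 Proof of Proposition 4.2

A *$(k,m,g,\epsilon)$-gadget* consists of a function $f:\mathbb R^k\to\mathbb R$ and finitely supported laws $A_0,A_1$ on $\mathbb R^k$ such that:

- (a) $f$ is $k^{-1/2}$-Lipschitz;
- (b) the epigraph $\{(\theta,t):f(\theta)\le t\}$ has size at most $m$;
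- (c) $f=0$ on the support of $A_0$, and $f=g>0$ on the support of $A_1$;
- (d) $\mathrm{TV}(A_0*\mathcal N(0,I),A_1*\mathcal N(0,I))\le\epsilon$.

**Lemma C.1.** *Let $N\ge1$ be an integer and $w\ge2$ an even integer. If a $(k,m,g,\epsilon)$-gadget exists with $2N\epsilon\le1$, then there is a $(k',m',g',\epsilon')$-gadget with*
$$k'=2wNk,\qquad m'=2wNm+2^{w/2}+4w+3,\qquad g'\ge g/20,\qquad\epsilon'=(64N\epsilon)^{w/10}.$$

*Proof.* **The code.** A Hamming ball of radius $w/10$ in $\mathbb F_2^w$ has at most $2^{0.47w}<2^{w/2}$ points. A uniformly random subspace of dimension $w/2$ contains a given nonzero word with probability at most $2^{-w/2}$. So some such subspace has no nonzero word of weight at most $w/10$. Call it $\mathcal C^\perp$, and let $\mathcal C$ be its dual, which also has $2^{w/2}$ words. By the same volume bound, some word $x^\circ$ has Hamming distance more than $w/10$ from $\mathcal C$.

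**The laws.** Split $\theta\in\mathbb R^{k'}$ into blocks $\theta_{i,b,r}\in\mathbb R^k$, indexed by $i\in[w]$, $b\in\{0,1\}$ and $r\in[N]$. For $x\in\mathbb F_2^w$, let $B_x$ be the product law in which block $(i,b,r)$ has law $A_1$ if $x_i=b$, and law $A_0$ otherwise. Let $A_0'$ be the average of $B_x$ over $x\in\mathcal C$, and let $A_1'$ be its average over $x\in x^\circ+\mathcal C$.

**The function.** For a probability vector $p$ on $\mathcal C$, write $p_{i,b}$ for the mass of the codewords whose $i$-th bit is $b$. Define
$$v_{i,b}(\theta)=\frac1N\sum_{r}f(\theta_{i,b,r}),\qquad f'(\theta)=\min_p\ \frac1{2w}\sum_{i,b}\big(v_{i,b}(\theta)-g\,p_{i,b}\big)_+ .$$

(a) By the Cauchy–Schwarz inequality,
$$|f'(\theta)-f'(\tilde\theta)|\le\frac{1}{2wN\sqrt k}\sum_{i,b,r}\|\theta_{i,b,r}-\tilde\theta_{i,b,r}\|\le\frac{\|\theta-\tilde\theta\|}{\sqrt{k'}}.$$

(b) We have $f'(\theta)\le t$ if and only if there are $t_{i,b,r}$, $y_{i,b}$ and $p$ with
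$$f(\theta_{i,b,r})\le t_{i,b,r},\quad p\ge0,\quad \sum_{z\in\mathcal C} p(z)=1,\quad y_{i,b}\ge0,\quad y_{i,b}\ge\frac1N\sum_rt_{i,b,r}-g\,p_{i,b},\quad\frac1{2w}\sum_{i,b}y_{i,b}\le t.$$
Counting the equality twice, this takes $m'$ inequalities.

(c) On the support of $B_x$ we have $v_{i,b}=g\mathbf 1\{x_i=b\}$. The objective is then $\frac g{2w}\sum_i(1-p_{i,x_i})$. This is $\frac g{2w}$ times the expected Hamming distance from $x$ to a codeword drawn from $p$. Hence $f'=\frac g{2w}\mathrm{dist}(x,\mathcal C)$. It vanishes for $x\in\mathcal C$ and equals a constant $g'>g/20$ for $x\in x^\circ+\mathcal C$.

(d) After noise is added, the $2N$ blocks at position $i$ have a law $Q_{x_i}$ that depends only on $x_i$, and $\mathrm{TV}(Q_0,Q_1)\le2N\epsilon$. Write $Q_b=R_0+(-1)^bR_1$, where $R_0=\frac12(Q_0+Q_1)$ and $R_1=\frac12(Q_0-Q_1)$. Then $\|R_0\|_1=1$ and $\|R_1\|_1\le2N\epsilon$. Expanding the product and averaging characters gives, for any word $z$,
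$$\frac1{|\mathcal C|}\sum_{x\in z+\mathcal C}\ \bigotimes_iQ_{x_i}=\sum_{y\in\mathcal C^\perp}(-1)^{y\cdot z}\bigotimes_iR_{y_i}.$$
The term $y=0$ is the same for $z=0$ and $z=x^\circ$. Every other $y$ has weight above $w/10$. So the total variation distance is at most $2^{w/2}(2N\epsilon)^{w/10}=\epsilon'$. ∎

**Iterating the lemma.** Let $\ell_j=2^{6+2^j}$, so that $\ell_0=128$ and $\ell_{j+1}=\ell_j^2/64\ge2\ell_j$. We construct $(k_j,m_j,g_j,2^{-\ell_j})$-gadgets with
$$m_j=2^jk_j,\qquad g_j\ge20^{-j}g_0,\qquad m_j\le2^{\ell_j/2}.$$
For $j=0$, take $k_0=m_0=1$, $f(\theta)=\theta$, and point masses at $0$ and $g_0=2^{-128}$.

Given level $j$, write $\ell=\ell_j$ and apply Lemma C.1 with $w=\ell/2$ and $N=2^{\ell/4}=2^{w/2}$. Then
$$\epsilon'=2^{(6-3\ell/4)\ell/20}\le2^{-\ell^2/40}\le2^{-\ell_{j+1}}.$$
Also $k_{j+1}=\ell Nk_j$. Since $N+4w+3\le\ell N$, we may take $m_{j+1}=2\ell Nm_j$. Finally,
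$$m_{j+1}\le2\ell\,2^{3\ell/4}\le2^{\ell_j}/4\le2^{\ell_{j+1}/2}.\tag{6}$$
This completes the induction.

**Choosing the level.** Let $j$ be the smallest index with $2^{\ell_j}\ge4d$. Then $m_j\le d$. This is clear for $j=0$, and follows from (6) and minimality otherwise.

Let $f_j$ be the function at level $j$, let $q=\lfloor d/m_j\rfloor\ge d/(2m_j)$, and let $P$ be the product of $q$ copies of $\{f_j\le0\}$. It has size at most $d$. Take the $q$-fold products of the two laws of the gadget. After noise is added, they are within total variation $q2^{-\ell_j}\le\frac14$. The first is supported in $P$. By (a) and (c), every atom of the second has squared distance from $P$ at least
$$q\,k_j\,g_j^2\ge\tfrac12\,d\,g_0^2\,800^{-j}.$$
If $j\ge1$, minimality gives $2^{2^{j-1}}\le\ell_{j-1}<\log_2(4d)$. So $2^j\le C\ln\ln d$ in all cases. As $800^j\le(2^j)^{10}$, the proposition follows. ∎

### C.3 Proofs of Theorems 4.1 and 4.2

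Take $\Gamma$ from Propositions 4.1 and 4.2, and let the reward be independent of the costs. Proposition 2.1 and (2) give Theorem 4.1.

**Lower bound in Theorem 4.2.** An algorithm that is $\delta$-correct for unknown covariance is $\delta$-correct for this $\Sigma$. The proof of Theorem 4.1 constrains $\mathbb E[\tau]$ only on bandits with answer `None`, so it suffices to compare characteristic times there.

The divergence from $\mathcal N(\mu,\Sigma)$ to a Gaussian with mean $\lambda$ is smallest at covariance $\Sigma+(\mu-\lambda)(\mu-\lambda)^\top$. It then equals $\frac12\ln(1+\|\mu-\lambda\|^2_{\Sigma^{-1}})$, as in Lardy et al. [2025, Proposition 2.3]. With $D_k=D(\mu_k,-\infty)$, the characteristic time for unknown covariance is therefore
$$\sum_k\frac2{\ln(1+D_k)}\le\sum_k\frac2{D_k}+K.$$
Apply Theorem 4.1 with $T/2$ in place of $T$.

**Upper bound in Theorem 4.2.** Start each attempt with $C(d+\ln\frac K\eta)$ extra pulls of each arm. With probability at least $1-\eta$, twice the empirical covariance is a matrix $\hat\Sigma_k$ with $\Sigma_k\preceq\hat\Sigma_k\preceq4\Sigma_k$ for all $k$ [Davidson and Szarek, 2001]. These pulls fit within the claimed bound because $T\ge K$.

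Now treat the $\hat\Sigma_k$ as known. The resulting characteristic time is at most $4T$, since fixing the true covariances only removes alternatives, and passing to $\hat\Sigma_k$ shrinks squared distances by at most a factor of four. Run the attempt on fresh samples with guess $4T$, the ellipsoid statistic, and margin $\varepsilon(\hat\Sigma_i)_{jj}^{1/2}$ in coordinate $j$ of arm $i$.

Appendix B.3 applies with $x^*=\mu_{i,0}-4\varepsilon(\hat\Sigma_i)_{00}^{1/2}$. Its tail bounds remain valid because $\Sigma_k\preceq\hat\Sigma_k$. Halving each $\eta_s$ pays for the covariance estimates. ∎

### C.4 Proof of Theorem 4.3

The reward plays no role with one arm, so let $X\in[0,1]^d$ be the costs and $\nu$ their law. Let $\mathcal G$ consist of the functions $g(X)=a^\top(X-\frac12\mathbf 1)$ with $a\ge0$ and $\sum_ja_j\le2$. They satisfy $|g|\le1$. We use the standard dual formula
$$\inf_{Q\text{ feasible}}\mathrm{KL}(\nu\|Q)=\max_{g\in\mathcal G}\mathbb E_\nu\ln(1+g).\tag{7}$$
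The inequality "$\ge$" follows from $\mathbb E_Q[1+g]\le1$. For "$\le$", the maximizer $g^*$ satisfies $\mathbb E_\nu\frac{1+g}{1+g^*}\le1$ for all $g\in\mathcal G$ [Cover and Thomas, 2006, Section 16.2]. Taking $g=0$ and $g=2X_j-1$ shows that $\nu/(1+g^*)$, completed by an atom at the origin, is a feasible distribution.

**Part 1.** We first test feasibility against the alternative that (7) is at least $1/T$, with error $\eta$. Let $q(u)=u-u^2/8$, let $\mathbb E_n$ denote the empirical mean of $n$ samples, and reject if
$$\sup_{g\in\mathcal G}\mathbb E_nq(g)>\frac1{2T}.$$

For the analysis, put $r=16/T$, $\mathcal G_r=\{g\in\mathcal G:\mathbb E_\nu g^2\le r\}$ and $Z=\sup_{\mathcal G_r}|(\mathbb E_n-\mathbb E_\nu)q(g)|$. The Rademacher average of $\mathcal G_r$ is at most $\sqrt{rd/n}$, as the class lies in a space of dimension $d$. It is also at most $\sqrt{2\ln(2d)/n}$, as $\|a\|_1\le2$. Symmetrization, contraction and Bousquet's inequality [Boucheron et al., 2013, Chapters 11 and 12] give, with probability at least $1-\eta$,
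$$Z\le C\Big(\sqrt{\frac{\min\{rd,\ln2d\}}n}+\sqrt{\frac{r\ln(1/\eta)}n}+\frac{\ln(1/\eta)}n\Big).$$
So $Z\le\frac1{4T}$ once $n\ge CT(\ln\frac1\eta+\min\{d,T\ln2d\})$. Work on this event.

Suppose $\nu$ is feasible. On $\mathcal G_r$ we have $\mathbb E_nq(g)\le\frac1{4T}-\frac18\mathbb E_\nu g^2$, which is negative when $\mathbb E_\nu g^2=r$. The map $t\mapsto\mathbb E_nq(tg)$ is concave and vanishes at zero, so $\mathbb E_nq(g)<0$ outside $\mathcal G_r$. The test accepts.

Suppose (7) is at least $1/T$. Since $\ln(1+u)\le u-u^2/4$ on $[-1,1]$, some $g\in\mathcal G$ has $\mathbb E_\nu g\ge\frac1T+\frac14\mathbb E_\nu g^2$. If $g\in\mathcal G_r$, then $\mathbb E_\nu q(g)\ge1/T$. Otherwise choose $t<1$ with $t^2\mathbb E_\nu g^2=r$, and then $\mathbb E_\nu q(tg)\ge r/4-r/8=2/T$. In both cases the test rejects.

An attempt returns `None` if this test rejects. Otherwise it applies the one-dimensional test to each $1-X_j$ with error $\eta/d$, and returns the arm if all $d$ of these tests reject. The same order of $n$ suffices. The attempt errs with probability at most $\eta$.

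If $T^*\le T$ and the arm is feasible, then moving any one marginal mean to $\frac12$ costs divergence at least $1/T$, so all the one-dimensional tests have power. Hence, whenever $T^*\le T$, the attempt answers with probability at least $1-\eta$. Repeating with $\eta_s=\delta/(2s^2)$ proves part 1.

**Part 2.** Here and in part 3, the term $TL$ follows from the bound of Garivier and Kaufmann [2016], applied to one Bernoulli cost with the other costs zero.

For the other term we use the classical sparse mixture [Baraud, 2002]. Let $s=\lceil T\rceil$ and $\beta=3/T$. Under the null, the costs are independent fair bits. Under the alternative, the bits in a uniformly random set $S$ of size $s$ have mean $\frac12+\beta$.

Take $g=\frac1s\sum_{j\in S}(X_j-\frac12)$ in (7) and use $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$. This gives $1/T^*\ge\beta-\beta^2-\frac1{4s}\ge1/T$.

Let $S'$ be an independent copy of $S$. For $n\le T^2\ln(d)/216$ samples, comparison of the hypergeometric and binomial laws gives
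$$1+\chi^2=\mathbb E(1+4\beta^2)^{n|S\cap S'|}\le\exp\Big(\frac{s^2}de^{4n\beta^2}\Big)\le\exp(2d^{-1/6}).$$
For $T\ge C$ the total variation distance is below $\frac13$. The argument of Appendix A.1 gives $N^*_B\ge cT^2\ln d$.

**Part 3.** Take $\Gamma,\Pi_0,\Pi_1,\Delta$ from Propositions 4.1 and 4.2, and put $n=T\Delta/4$. We let $T\to\infty$ with $d$ fixed. To each atom $\theta$ attach the costs
$$X=\tfrac12\mathbf 1+\gamma\,\Gamma^{1/2}\xi,$$
where $\xi$ has independent $\pm1$ coordinates with mean vector $\Gamma^{-1/2}\theta/\sqrt n$. The constant $\gamma>0$ is small enough that $X\in[0,1]^d$. The arm is feasible exactly when $\theta\le0$.

By quadratic programming duality, $\frac12\Delta_\Gamma(\theta)=\max_{a\ge0}(a^\top\theta-\frac12a^\top\Gamma a)$. Divide the maximizer by $\gamma\sqrt n$, use it in (7), and expand the logarithm to second order. For every atom of $\Pi_1$ this gives $1/T^*\ge(\Delta/2-o(1))/n$, so $T^*\le T$ for large $T$.

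Consider the likelihood ratios of $\lfloor n\rfloor$ samples with respect to fair signs, one for each atom. By the central limit theorem they converge jointly in law to the likelihood ratios of $\mathcal N(\theta,\Gamma)$ with respect to $\mathcal N(0,\Gamma)$. Their second moments are at most $\exp(\|\theta\|^2_{\Gamma^{-1}})$. Hence the total variation distance between the two mixtures converges to $\mathrm{TV}(P_1,P_0)\le0.3$. For large $T$, the argument of Appendix A.1 gives $N^*_B\ge T\Delta/16$. ∎
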